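# Short proofs of the scaling limits of piecewise deterministic Monte Carlo for anisotropic targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zig-Zag sampler and the Bouncy Particle Sampler explore a distribution by moving along straight lines and changing velocity at random times. For Gaussian targets with two scales, $1$ and $\epsilon$, Bierkens, Kamatani and Roberts identified the limits of the slow components as $\epsilon\to0$: an Ornstein–Uhlenbeck process for the first sampler, and a differential equation with jumps for the second. We give short, self-contained proofs of both theorems under the original hypotheses. For the Zig-Zag sampler, the ergodic theory of the fast process is replaced by one $L^2$ inequality, proved by integration by parts. For the Bouncy Particle Sampler, it is replaced by uniqueness for a scalar linear differential equation.

*Keywords:* Markov process; Monte Carlo methods; multi-scale analysis; Poisson equation

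## 1. Introduction

Monte Carlo methods based on piecewise deterministic Markov processes (PDMPs) attach a velocity to the variable of interest and update it at random times. Two standard examples are the Zig-Zag sampler (Bierkens, Fearnhead and Roberts, 2019) and the Bouncy Particle Sampler (BPS; Peters and de With, 2012; Bouchard-Côté, Vollmer and Doucet, 2018). When the target is concentrated near a ridge, both oscillate rapidly across it, and their efficiency is decided by the motion along it.

Bierkens, Kamatani and Roberts (2023), referred to below as BKR, determined this motion for Gaussian targets; see also the survey of Bierkens (2026). Their proofs start from the ergodic theory of the fast motion. For the Zig-Zag sampler they adapt the reachability, $T$-process and Lyapunov arguments of Bierkens, Roberts and Zitt (2019). This gives exponential ergodicity, and a theorem of Glynn and Meyn (1996) then solves the Poisson equation. For the BPS they study the planar geometry of the fast trajectories and prove irreducibility of a process on $\mathbb R\times\mathbb S^1$. The passages to the limit occupy a separate supplement.

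The limit theorems concern stationary processes, so estimates in the mean are enough. For the fast Zig-Zag generator $\mathcal L_0$, with invariant law $\mu$, we need only
$$\|f-\mu(f)\|_{L^2(\mu)}\le C\|\mathcal L_0f\|_{L^2(\mu)}.$$
Such an inequality is called a singular value gap (Chatterjee, 2025; Eberle and Lörler, 2026), and its link with the Poisson equation is emphasised by Xu (2026). The $L^2$ theory of Andrieu et al. (2021) requires velocity refreshment, which is absent here. Bierkens and Verduyn Lunel (2022) dispense with refreshment, but in one dimension. The obstacle is that the dissipation vanishes on hyperplanes. In kinetic theory, degeneracies of this kind are handled by geometric control conditions (Han-Kwan and Léautaud, 2015; Dietert et al., 2022). Here one explicit test function suffices.

This paper contributes the following.

1. A direct proof of the inequality above.
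2. A proof of the Zig-Zag limit (BKR, Theorem 3.2) from this inequality and the martingale central limit theorem. It needs no irreducibility, Lyapunov function or pointwise bound on the solution of the Poisson equation.
3. A proof of the BPS limit (BKR, Theorem 3.4), including refreshment, which averages over a single scalar variable.

Section 2 shows the ideas in two dimensions. Section 3 states the theorems and the standard tools used. Section 4 treats the fast generators, and Section 5 proves convergence. Section 6 is a short discussion.

## 2. Exhibit of the argument in the two-dimensional case

This section is for orientation only. Let the ridge make an angle $\theta$ with a coordinate axis, and let $x$ and $z$ be the standardised coordinates along and across it.

### 2.1. The Zig-Zag sampler in two dimensions

On the fast time scale, $z$ moves with velocity $w=v_1\sin\theta+v_2\cos\theta$. The signs $v_1,v_2$ flip at rates $(v_1z\sin\theta)_+$ and $(v_2z\cos\theta)_+$. If $\mathcal L_0f$ is small, the Dirichlet form shows that $f$ hardly depends on $v$, except near $z=0$, where the rates vanish.

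To exclude concentration of $f$ there, consider the function $wz$. It is of size $\delta$ on $\{|z|<\delta\}$, yet it grows along the flow at speed $w^2\ge1-|\sin2\theta|$. Testing $f^2$ against a truncation of $wz$ therefore bounds the mass of $f^2$ in this strip by $O(\delta)$. In general $w^2$ becomes $|\sum_{i\in I}v_ib_i|^2$, where $b_i$, $i\in I$, are the normals of the nearby hyperplanes. The hypothesis of BKR says exactly that these squares are positive.

### 2.2. The Bouncy Particle Sampler in two dimensions

Let $(u,w)$ be the velocity. Between refreshments, $u^2+w^2$ is constant. On the fast scale, $\zeta=z\operatorname{sgn}(w)$ increases at speed $|w|$ and jumps to $-\zeta$ at rate $|w|\zeta_+$. The bounces give $u$ the asymptotic drift $-2w^21_{\{\zeta>0\}}x$, whose average over $\zeta$ is $-w^2x$. This is equation (7) of BKR. In every dimension, one such scalar $\zeta$ is all that has to be averaged.

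## 3. Main results and proof strategy

Let $d=k+l$ with $k,l\ge1$. The target is $\mathcal N(0,U^\top(\Lambda^\epsilon)^2U)$, where $U$ is orthogonal, $\Lambda^\epsilon=\operatorname{diag}(\Lambda_{\mathrm K},\epsilon\Lambda_{\mathrm L})$, and $\Lambda_{\mathrm K},\Lambda_{\mathrm L}$ are positive diagonal matrices of sizes $k,l$. We multiply the position by $(\Lambda^\epsilon)^{-1}U$ and call the result $(x,z)\in\mathbb R^k\times\mathbb R^l$. These are the variables $(y_{\mathrm K},y_{\mathrm L})$ of BKR.

Each sampler starts from its invariant law $\pi$, which does not depend on $\epsilon$ in these coordinates. We write $\Rightarrow$ for weak convergence, using the Skorokhod topology on $[0,\infty)$ for processes.

### 3.1. Main result for the Zig-Zag sampler

Let $U_{\mathrm K}$ consist of the first $k$ rows of $U$, and $U_{\mathrm L}$ of the last $l$. Put $A=\Lambda_{\mathrm K}^{-1}U_{\mathrm K}$ and $B=\Lambda_{\mathrm L}^{-1}U_{\mathrm L}$, with columns $a_i$ and $b_i$. The velocity is $v\in\{-1,1\}^d$. Let $\mathcal F_i$ act on functions by reversing $v_i$, and set $\Delta_i=\mathcal F_i-\mathrm{id}$. The generator is
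$$\mathcal L^\epsilon=(Av)^\top\nabla_x+\epsilon^{-1}\Big((Bv)^\top\nabla_z+\sum_{i=1}^d\lambda_i^\epsilon\Delta_i\Big),\qquad \lambda_i^\epsilon=\big(v_i(b_i^\top z+\epsilon a_i^\top x)\big)_+ .$$
The invariant law is $\pi=\mathcal N(0,I_k)\otimes\mu$, where $\mu=\mathcal N(0,I_l)\otimes\mathcal U(\{-1,1\}^d)$. The leading-order generator acts on functions of $(z,v)$ by
$$\mathcal L_0=(Bv)^\top\nabla_z+\sum_{i=1}^d\lambda_i\Delta_i,\qquad\lambda_i=(v_ib_i^\top z)_+ .$$

The following is Assumption 3.1 of BKR, whose matrix $\Theta_{\mathrm L}$ is $B^\top B$. It implies that every $b_i$ is non-zero.

**Assumption 3.1.** $\kappa:=\min\{|Bv|^2:v\in\{-1,0,1\}^d,\ v\ne0\}>0$.

Corollary 4.2 will show that the Poisson equation $\mathcal L_0\chi=-Av$ has a distributional solution $\chi\in L^2(\mu;\mathbb R^k)$, unique up to an additive constant. Define
$$\Upsilon=2\mu\big(\chi\,(Av)^\top\big),\qquad\Omega=\tfrac12(\Upsilon+\Upsilon^\top).\tag{1}$$
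These are the matrices of BKR. Indeed, their solution is square integrable and absolutely continuous along the flow, so it is a distributional solution, and adding a constant does not affect (1).

**Theorem 3.2.** *Under Assumption 3.1, the stationary Zig-Zag sampler satisfies $x^\epsilon(\epsilon^{-1}\,\cdot)\Rightarrow X$ as $\epsilon\to0$, where*
$$\mathrm dX(t)=-\tfrac12\Upsilon X(t)\,\mathrm dt+\Omega^{1/2}\,\mathrm dW(t),$$
*$X(0)\sim\mathcal N(0,I_k)$, and $W$ is a standard Wiener process independent of $X(0)$.*

### 3.2. Main result for the Bouncy Particle Sampler

As in BKR, let $\Lambda_{\mathrm L}=I_l$, and take $U=I_d$ by rotational invariance. Write $v=(u,w)\in\mathbb R^k\times\mathbb R^l$, $p=\Lambda_{\mathrm K}^{-1}x$ and $\nu=(\epsilon p,z)$. Then $\pi=\mathcal N(0,I_{2d})$ and
$$\mathcal L^\epsilon=(\Lambda_{\mathrm K}^{-1}u)^\top\nabla_x+\epsilon^{-1}\big(w^\top\nabla_z+(v^\top\nu)_+(\mathcal B^\epsilon-\mathrm{id})\big)+\rho(\mathcal R-\mathrm{id}).$$
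The bounce $\mathcal B^\epsilon$ replaces $v$ by $v-2(v^\top\nu)\nu/|\nu|^2$. The refreshment $\mathcal R$, of rate $\rho\ge0$, redraws $v$ from $\mathcal N(0,I_d)$. The slow variable is
$$S=(x,u,\alpha,\beta)\in E:=\mathbb R^{2k}\times(0,\infty)\times[0,\infty),\qquad\alpha=|w|^2,\quad\beta=|w|^2|z|^2-(w^\top z)^2 .$$

Let $\gamma=\mathcal N(0,1)$ and
$$c(\alpha,\beta)=\int\frac{\alpha^2\zeta^2}{\beta+\alpha\zeta^2}\,\gamma(\mathrm d\zeta),$$
and consider the equation
$$\dot x=\Lambda_{\mathrm K}^{-1}u,\qquad\dot u=-c(\alpha,\beta)\,p,\qquad\dot\alpha=2c(\alpha,\beta)\,u^\top p,\qquad\dot\beta=0.\tag{2}$$
The function $c$ is continuous and $0\le c\le\alpha$. It is $1$-Lipschitz in $\alpha$, because the integrand has derivative $1-\beta^2/(\beta+\alpha\zeta^2)^2$. Along (2), $|u|^2+\alpha$ is conserved and $|\dot\alpha|\le2\alpha|u||p|$. Hence (2) defines a global, jointly continuous flow $\Phi_t$ on $E$.

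For $\zeta\in\mathbb R$ and $G=(u',w')\in\mathbb R^k\times\mathbb R^l$, put
$$\Psi(S,\zeta,G)=\Big(x,\ u',\ |w'|^2,\ (\beta/\alpha+\zeta^2)\big(|w'|^2-(w_1')^2\big)\Big).$$
Let $\bar S$ start from the law of $S$ under $\pi$ and follow $\Phi$. At the times of an independent Poisson process of rate $\rho$, let it jump from $S$ to $\Psi(S,\zeta,G)$, with a fresh $(\zeta,G)\sim\mathcal N(0,I_{1+d})$ each time.

**Theorem 3.3.** *The stationary BPS satisfies $S^\epsilon\Rightarrow\bar S$ as $\epsilon\to0$.*

BKR give the formula for this limit in their supplement, which we have not consulted. The description above is derived in Section 5.3.

### 3.3. Proof strategy

For each sampler we show that the fast generator has dense range in the centred functions. One averaging lemma then serves both theorems. The corrected variable $x+\epsilon\chi$, the computation of its mean drift, and the statistics $\alpha,\beta,\zeta$ are taken from BKR, but none of their results is assumed. Besides the invariance of $\pi$, we use two standard facts.

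**Dynkin's formula** (Davis, 1984). Let $\xi$ be one of the stationary samplers, with generator $\mathcal L$, and let $F$ be continuously differentiable along its flow. Let $\Gamma F$ be the sum, over the types of jump, of the rate times the squared jump of $F$. If $\pi(\Gamma F)<\infty$, then
$$F(\xi(t))-F(\xi(0))-\int_0^t\mathcal LF(\xi(s))\,\mathrm ds$$
is a square-integrable martingale with predictable variation $\int_0^t\Gamma F(\xi(s))\,\mathrm ds$. Covariations follow by polarisation.

**Martingale central limit theorem** (Ethier and Kurtz, 1986, Theorem 7.1.4). Let $M^\epsilon$ be square-integrable martingales in $\mathbb R^k$, starting at $0$, with continuous predictable covariation $\langle M^\epsilon\rangle$. Suppose that, for every $t$, $\langle M^\epsilon\rangle_t\to\Omega t$ in probability and $\mathbb E\sup_{s\le t}|M^\epsilon(s)-M^\epsilon(s-)|^2\to0$. Then $M^\epsilon\Rightarrow\Omega^{1/2}W$.

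## 4. Properties of the leading-order generators

### 4.1. The leading-order generator of the Zig-Zag sampler

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and constants $C$ depend only on $B$. Let $\mathcal D$ be the algebra of functions of $(z,v)$ that are locally Lipschitz in $z$ with polynomially bounded gradient. Gaussian integration by parts gives $\langle\mathcal L_0f,g\rangle=\langle f,\mathcal L_0^*g\rangle$ on $\mathcal D$, where
$$\mathcal L_0^*=-(Bv)^\top\nabla_z+\sum_i(-v_ib_i^\top z)_+\Delta_i=J\mathcal L_0J,\qquad Jf(z,v)=f(z,-v).$$
In particular $\mu(\mathcal L_0f)=0$. We also have
$$\mathcal L_0(f^2)=2f\mathcal L_0f+\sum_i\lambda_i(\Delta_if)^2 .\tag{3}$$
Integrating, and noting that $(\Delta_if)^2$ does not depend on $v_i$, we obtain
$$-2\langle f,\mathcal L_0f\rangle=\sum_i\mu\big(\lambda_i(\Delta_if)^2\big)=\frac12\sum_i\mu\big(|b_i^\top z|(\Delta_if)^2\big).\tag{4}$$

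The main idea of the next proof is in Step 2. Its test function has the same additive shape as a term in the Lyapunov function of Bierkens, Roberts and Zitt (2019), but it acts near the hyperplanes rather than at infinity. Step 3 is the usual macroscopic estimate of hypocoercivity (Dolbeault, Mouhot and Schmeiser, 2015).

**Proposition 4.1.** *Under Assumption 3.1, $\|f-\mu(f)\|\le C\|\mathcal L_0f\|$ for all $f\in\mathcal D$.*

*Proof.* Suppose that $\mu(f)=0$, $\|f\|=1$ and $\|\mathcal L_0f\|\le\delta^3$, where $0<\delta\le1$. It suffices to bound $\delta$ below by a positive constant. Let $\Pi$ denote averaging over $v$, and put
$$I=I(z)=\{i:|b_i^\top z|<\delta\}.$$

*Step 1: away from the hyperplanes.* By (3) and (4),
$$\|1_{\{j\notin I\}}\Delta_jf\|\le2\delta\quad(j=1,\dots,d),\qquad\mu\big(|\mathcal L_0(f^2)|\big)\le4\delta^3.\tag{5}$$

*Step 2: near the hyperplanes.* Let $h$ be the odd continuous function with slope $1$ on $[0,\delta]$, slope $-\delta$ on $[\delta,1+\delta]$, and value $0$ beyond. Then, almost everywhere,
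$$|h(s)|\le\delta,\qquad|sh(s)|\le2\delta,\qquad|h'(s)-1_{\{|s|<\delta\}}|\le\delta .$$
Set $\varphi=\sum_iv_ih(b_i^\top z)$. Then
$$\begin{aligned}
-\mathcal L_0^*\varphi&=\sum_ih'(b_i^\top z)\,v_ib_i^\top Bv+2\sum_i(-v_ib_i^\top z)_+\,v_ih(b_i^\top z)\\
&\ge\Big|\sum_{i\in I}v_ib_i\Big|^2+\sum_{i\ne j}(b_i^\top b_j)\,e_{ij}-C\delta,
\end{aligned}\tag{6}$$
where $e_{ij}=v_iv_j1_{\{i\in I,\,j\notin I\}}$. By Assumption 3.1, the square is at least $\kappa1_{\{I\ne\emptyset\}}$.

Integrate (6) against $f^2\mu$. The left side becomes $-\langle\mathcal L_0(f^2),\varphi\rangle$, which is at most $4d\delta^4$ by (5). Since $\mathcal F_je_{ij}=-e_{ij}$, the cross terms satisfy
$$|\mu(e_{ij}f^2)|=\tfrac12|\mu(e_{ij}\Delta_j(f^2))|\le\tfrac12\|1_{\{j\notin I\}}\Delta_jf\|\,\|f+\mathcal F_jf\|\le2\delta .$$
Hence $\|1_{\{I\ne\emptyset\}}f\|^2\le C\delta$. As $I$ depends only on $z$, this and (5) give $\|\Delta_jf\|\le C\sqrt\delta$ for every $j$. The operator $\Pi$ is the product of the contractions $\mathrm{id}+\frac12\Delta_j$, so
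$$\|f-\Pi f\|\le\tfrac12\sum_j\|\Delta_jf\|\le C\sqrt\delta.\tag{7}$$

*Step 3: the velocity average.* Let $P(z)$ be a centred polynomial with $\|P\|=1$. Write $P=\sum_{n\ge1}P_n$ for its decomposition by Hermite degree, and let $q=\sum_nP_n/n$. Then
$$z^\top\nabla q-\operatorname{div}\nabla q=P,\qquad\|\nabla q\|^2+\|\nabla^2q\|^2=\sum_n\frac{n+n(n-1)}{n^2}\|P_n\|^2=1 .$$
The matrix $B$ has rank $l$. Put $g_i=b_i^\top(BB^\top)^{-1}\nabla q$, so that $\sum_ig_ib_i=\nabla q$, and let $g=\sum_iv_ig_i$. Then
$$\mathcal L_0^*g=-\sum_{i,j}v_iv_j\,b_j^\top\nabla g_i-2\sum_i(-v_ib_i^\top z)_+v_ig_i,\qquad\Pi\mathcal L_0^*g=\sum_i\big(g_i\,b_i^\top z-b_i^\top\nabla g_i\big)=P .$$
Integration by parts gives $\|z_jg_i\|^2=\|g_i\|^2+2\langle z_jg_i,\partial_jg_i\rangle$, and so $\|z_jg_i\|^2\le2\|g_i\|^2+4\|\partial_jg_i\|^2$. Thus $\|g\|+\|\mathcal L_0^*g\|\le C$. By (7),
$$\langle\Pi f,P\rangle=\langle\Pi f,\mathcal L_0^*g\rangle=\langle\mathcal L_0f,g\rangle-\langle f-\Pi f,\mathcal L_0^*g\rangle\le C\sqrt\delta .$$
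Polynomials are dense and $\Pi f$ is centred, so $\|\Pi f\|\le C\sqrt\delta$. Together with (7), this gives $1=\|f\|\le C\sqrt\delta$. ∎

**Corollary 4.2.** *Let Assumption 3.1 hold and let $g\in L^2(\mu)$ be centred.*

*(i) The equation $\mathcal L_0f=g$ has a distributional solution $f\in L^2(\mu)$, unique up to a constant.*

*(ii) There are $f_n\in C_c^\infty$ with $f_n\to f$ and $\mathcal L_0f_n\to g$ in $L^2(\mu)$.*

*(iii) For any such sequence, $\lambda_i^{1/2}\Delta_if_n\to\lambda_i^{1/2}\Delta_if$ in $L^2(\mu)$. In particular, (4) holds for $f$.*

*Proof.* We first prove (ii) for an arbitrary solution $f\in L^2(\mu)$. Let $e\in C_c^\infty(\mathbb R^l)$ equal $1$ near the origin, and put $e_R=e(\cdot/R)$. As $R\to\infty$, we have $e_Rf\to f$ and $\mathcal L_0(e_Rf)=e_Rg+f\,(Bv)^\top\nabla e_R\to g$. So we may assume that $f$ has compact support. Now mollify in $z$. This commutes with $(Bv)^\top\nabla_z$, and the rates are bounded on compact sets, so (ii) follows.

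Proposition 4.1 therefore extends to distributional solutions, which gives uniqueness. If $m\in L^2(\mu)$ is orthogonal to $\mathcal L_0C_c^\infty$, then $\mathcal L_0Jm=0$ in distributions, so $m$ is constant. Hence there are $f_n\in C_c^\infty$ with $\mathcal L_0f_n\to g$. By Proposition 4.1, $f_n-\mu(f_n)$ is a Cauchy sequence, and its limit solves the equation. This proves (i).

Finally, (4) applied to $f_n-f_{n'}$ shows that $\lambda_i^{1/2}\Delta_if_n$ is Cauchy. An almost everywhere convergent subsequence identifies the limit. ∎

### 4.2. The leading-order generator of the Bouncy Particle Sampler

Put $\zeta=w^\top z/|w|$, so that $|z|^2=\beta/\alpha+\zeta^2$. Given $w$, the variable $\zeta$ is the component of $z$ along $w$, while $\beta$ depends only on the orthogonal component. Thus, under $\pi$, $\zeta$ has law $\gamma$ and is independent of $S$.

Let $\rho=0$. The flow of $\epsilon\mathcal L^\epsilon$ fixes $u,\alpha,\beta$, moves $x$ with velocity $\epsilon\Lambda_{\mathrm K}^{-1}u$, and increases $\zeta$ at speed $\sqrt\alpha$. As $\epsilon\to0$, its bounce rate tends to $\sqrt\alpha\,\zeta_+$. The bounce itself tends to the reflection of $w$ in $z^\perp$, which fixes $S$ and reverses $\zeta$. By dominated convergence, for $\psi,f\in C_c^\infty$,
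$$\epsilon\mathcal L^\epsilon\big(\psi(S)f(\zeta)\big)\to\sqrt\alpha\,\psi(S)\,Hf(\zeta)\quad\text{in }L^1(\pi),\tag{8}$$
where $Hf(\zeta)=f'(\zeta)+\zeta_+\big(f(-\zeta)-f(\zeta)\big)$.

**Lemma 4.3.** *$HC_c^\infty(\mathbb R)$ is dense in the centred functions of $L^1(\gamma)$.*

*Proof.* A function $m\in L^\infty(\gamma)$ annihilates $HC_c^\infty$ exactly when
$$m'(\zeta)=(-\zeta)_+\big(m(-\zeta)-m(\zeta)\big)$$
in distributions. Constants satisfy this equation. Conversely, any bounded solution is locally Lipschitz and equals a constant $m_0$ on $[0,\infty)$. On $(-\infty,0]$, the function $m-m_0$ solves $y'=\zeta y$ with $y(0)=0$, so it vanishes. The Hahn–Banach theorem completes the proof. ∎

## 5. Convergence of the slow components

### 5.1. An averaging lemma

We treat two cases together. In each, $\xi^\epsilon$ is the stationary process with generator $N_\epsilon\,\epsilon\mathcal L^\epsilon$, and $S$ and $\eta$ are independent under $\pi$.

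| Process $\xi^\epsilon$ | $N_\epsilon$ | Slow variable $S$ | Fast variable $\eta$ |
|---|---|---|---|
| Zig-Zag at time $t/\epsilon$, under Assumption 3.1 | $\epsilon^{-2}$ | $x$ | $(z,v)$ |
| BPS with $\rho=0$ | $\epsilon^{-1}$ | $(x,u,\alpha,\beta)$ | $\zeta$ |

The following is a stationary form of the classical martingale approach to averaging (see Kurtz, 1992).

**Lemma 5.1.** *Suppose that $g^\epsilon\to g$ in $L^1(\pi)$, where $g$ is a function of $(S,\eta)$ with $\mathbb E_\pi[g\mid S]=0$. Then, for every $T$,*
$$\mathbb E\sup_{t\le T}\Big|\int_0^tg^\epsilon(\xi^\epsilon(s))\,\mathrm ds\Big|\to0.\tag{9}$$

*Proof.* By stationarity, the expectation in (9) is at most $T\pi(|g^\epsilon|)$. So the validity of (9) depends only on the limit $g$, and the limits for which it holds form a closed subspace $\mathcal V$ of $L^1(\pi)$.

Let $F=\psi(S)f(\eta)$ with $\psi,f\in C_c^\infty$. The function $F$ is bounded, and the jump rates of $\epsilon\mathcal L^\epsilon$ are bounded in $L^1(\pi)$ for $\epsilon\le1$. Dynkin's formula and Doob's inequality give
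$$\mathbb E\sup_{t\le T}\Big|\int_0^t\epsilon\mathcal L^\epsilon F(\xi^\epsilon(s))\,\mathrm ds\Big|\le C_F\,\frac{1+\sqrt{N_\epsilon T}}{N_\epsilon}\to0 .$$
Thus $\mathcal V$ contains the $L^1$ limit of $\epsilon\mathcal L^\epsilon F$. For the Zig-Zag sampler this limit is $\psi\,\mathcal L_0f$, since $|\lambda_i^\epsilon-\lambda_i|\le\epsilon|a_i^\top x|$. For the BPS it is $\sqrt\alpha\,\psi\,Hf$, by (8).

The factors $\psi$, respectively $\sqrt\alpha\,\psi$, are dense in the integrable functions of $S$. The factors $\mathcal L_0f$, respectively $Hf$, are dense in the centred integrable functions of $\eta$, by Corollary 4.2 and Lemma 4.3. By independence, $\mathcal V$ contains every product $g_1(S)g_2(\eta)$ of integrable functions with $g_2$ centred. To finish, approximate $g$ by finite sums of products and subtract their conditional means given $S$. ∎

### 5.2. Proof of Theorem 3.2

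Write $X^\epsilon(t)=x^\epsilon(t/\epsilon)$. By Corollary 4.2, choose $\chi^\epsilon\in C_c^\infty$ with
$$\|\chi^\epsilon-\chi\|+\|\mathcal L_0\chi^\epsilon+Av\|\le\epsilon^2,$$
and put $Y^\epsilon=X^\epsilon+\epsilon\chi^\epsilon(\xi^\epsilon)$. Dynkin's formula reads
$$Y^\epsilon(t)=Y^\epsilon(0)+\int_0^tD^\epsilon(\xi^\epsilon(s))\,\mathrm ds+M^\epsilon(t),\qquad\langle M^\epsilon\rangle_t=\sum_i\int_0^tm_i^\epsilon(\xi^\epsilon(s))\,\mathrm ds,$$
where
$$D^\epsilon=\frac{Av+\mathcal L_0\chi^\epsilon}{\epsilon}+\sum_i\frac{\lambda_i^\epsilon-\lambda_i}{\epsilon}\Delta_i\chi^\epsilon,\qquad m_i^\epsilon=\lambda_i^\epsilon(\Delta_i\chi^\epsilon)(\Delta_i\chi^\epsilon)^\top .$$

*Step 1: the drift.* Let $r_i=v_i1_{\{v_ib_i^\top z>0\}}$. The quotient $(\lambda_i^\epsilon-\lambda_i)/\epsilon$ is dominated by $|a_i^\top x|$ and tends to $r_i\,a_i^\top x$ almost everywhere, hence in $L^2(\pi)$. Therefore
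$$D^\epsilon\to Qx\quad\text{in }L^1(\pi),\qquad Q=\sum_ir_i(\Delta_i\chi)\,a_i^\top .$$
The operator $\Delta_i$ is symmetric in $L^2(\mu)$, and $\Delta_ir_i=-v_i$ almost everywhere. So
$$\mu(Q)=-\sum_i\mu(\chi v_i)\,a_i^\top=-\tfrac12\Upsilon .$$
Apply Lemma 5.1 to $D^\epsilon+\frac12\Upsilon(x+\epsilon\chi^\epsilon)$, whose limit is $(Q-\mu(Q))x$. Since $\mathbb E|Y^\epsilon(0)-X^\epsilon(0)|\to0$, we obtain
$$Y^\epsilon(t)=X^\epsilon(0)-\frac12\int_0^t\Upsilon Y^\epsilon(s)\,\mathrm ds+M^\epsilon(t)+R^\epsilon(t),\qquad\mathbb E\sup_{t\le T}|R^\epsilon(t)|\to0.\tag{10}$$

*Step 2: the martingale.* Because $x$ is independent of $(z,v)$,
$$\pi\big(|\lambda_i^\epsilon-\lambda_i|\,|\Delta_i\chi^\epsilon|^2\big)\le4\epsilon|a_i|\,\|\chi^\epsilon\|^2\to0 .$$
Corollary 4.2(iii) then gives $m_i^\epsilon\to m_i:=\lambda_i(\Delta_i\chi)(\Delta_i\chi)^\top$ in $L^1(\pi)$. Polarising (4) and using (1) yields $\sum_i\mu(m_i)=\Omega$. By Lemma 5.1, $\langle M^\epsilon\rangle_t\to\Omega t$ in probability.

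The jumps of $M^\epsilon$ are $\epsilon\Delta_i\chi^\epsilon$. Summing the squares of those larger than $\delta>0$, we find
$$\mathbb E\sup_{t\le T}|M^\epsilon(t)-M^\epsilon(t-)|^2\le\delta^2+T\sum_i\pi\big(\operatorname{tr}(m_i^\epsilon)\,1_{\{|\Delta_i\chi^\epsilon|>\delta/\epsilon\}}\big).$$
The sum tends to zero, because $m_i^\epsilon$ converges in $L^1$ and the events have vanishing probability. As $\delta$ is arbitrary, the martingale central limit theorem applies.

Its hypotheses remain true after conditioning on $\{X^\epsilon(0)\in K\}$, for any fixed Borel set $K$ of positive Gaussian measure. Hence $(X^\epsilon(0),M^\epsilon)\Rightarrow(X(0),\Omega^{1/2}W)$ with independent components. By Gronwall's inequality, the solution $y$ of $y(t)=\omega(t)-\frac12\int_0^t\Upsilon y(s)\,\mathrm ds$ depends continuously on $\omega$ under locally uniform convergence. So (10) and the continuous mapping theorem give $Y^\epsilon\Rightarrow X$.

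*Step 3: removing the correction.* Consider the grid $t_j=j\epsilon^2$. By stationarity and the $L^2$ convergence of $\chi^\epsilon$,
$$\mathbb P\Big(\max_{t_j\le T}|Y^\epsilon(t_j)-X^\epsilon(t_j)|>\delta\Big)\le\frac{T+\epsilon^2}{\delta^2}\,\mu\big(|\chi^\epsilon|^21_{\{|\chi^\epsilon|>\delta/\epsilon\}}\big)\to0 .$$
Between consecutive grid points, $X^\epsilon$ moves by at most $\epsilon\max_v|Av|$. The largest oscillation of $Y^\epsilon$ over these intervals tends to zero in probability, because $Y^\epsilon$ has a continuous limit. Thus $\sup_{t\le T}|Y^\epsilon(t)-X^\epsilon(t)|\to0$ in probability, and $X^\epsilon\Rightarrow X$. ∎

### 5.3. Proof of Theorem 3.3

*Step 1: no refreshment.* Let $\rho=0$. The sampler conserves $|v|^2=|u|^2+\alpha$. It also conserves $\beta$ exactly: this is the squared area of the parallelogram spanned by $z$ and $w$, the flow adds multiples of $w$ to $z$, and a bounce adds a multiple of $z$ to $w$. Since $\dot x=\Lambda_{\mathrm K}^{-1}u$, only $u$ needs attention.

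By dominated convergence, we have in $L^1(\pi)$
$$\mathcal L^\epsilon u=-2\frac{(v^\top\nu)_+^2}{|\nu|^2}\,p\ \to\ -\frac{2\alpha^2\zeta_+^2}{\beta+\alpha\zeta^2}\,p,\qquad\sum_j\Gamma u_j=\frac{4\epsilon(v^\top\nu)_+^3|p|^2}{|\nu|^4}\ \to\ 0 .$$
The dominating functions are $2|v|^2|p|$ and, since $\epsilon|p|\le|\nu|$, $4|v|^3|p|$. The first limit has conditional mean $-c(\alpha,\beta)p$ given $S$. Dynkin's formula, Doob's inequality and Lemma 5.1 give
$$\mathbb E\sup_{t\le T}\Big|u^\epsilon(t)-u^\epsilon(0)+\int_0^tc\big(\alpha^\epsilon(s),\beta^\epsilon(0)\big)\,p^\epsilon(s)\,\mathrm ds\Big|\to0 .$$

Both $S^\epsilon(t)$ and $\Phi_t(S^\epsilon(0))$ satisfy $\beta=\beta^\epsilon(0)$ and $\alpha=|v^\epsilon(0)|^2-|u|^2$. On $[0,T]$, both satisfy $|u|\le|v^\epsilon(0)|$ and $|x|\le|x^\epsilon(0)|+T\|\Lambda_{\mathrm K}^{-1}\|\,|v^\epsilon(0)|$. On this region the vector field for $(x,u)$ in (2) is Lipschitz. Its constant depends only on $T$ and the initial state, whose law is fixed. Gronwall's inequality yields
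$$\sup_{t\le T}|S^\epsilon(t)-\Phi_t(S^\epsilon(0))|\to0\quad\text{in probability}.\tag{11}$$
This proves the theorem for $\rho=0$.

*Step 2: refreshment.* Let $\rho>0$, put $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the refreshment times. We show by induction that $Z_n^\epsilon=(\tau_j,S^\epsilon(\tau_j))_{j\le n}$ converges in law to the corresponding vector for $\bar S$. For $n=0$ the laws are equal.

Refreshment preserves $\pi$, and so does the sampler without refreshment. Hence, from time $\tau_n$, the process follows a stationary sampler $\tilde\xi^\epsilon$ without refreshment. It does so for an exponential time $\sigma=\tau_{n+1}-\tau_n$, which is independent of $(Z_n^\epsilon,\tilde\xi^\epsilon)$.

At time $\tau_{n+1}$, express the new $w$ in a measurably chosen orthonormal basis whose first vector is $z/|z|$. Since $|z|^2=\beta/\alpha+\zeta^2$, almost surely
$$S^\epsilon(\tau_{n+1})=\Psi\big(\tilde S^\epsilon(\sigma),\tilde\zeta^\epsilon(\sigma),G\big),\tag{12}$$
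where $G\sim\mathcal N(0,I_d)$ is independent of $(Z_n^\epsilon,\tilde\xi^\epsilon,\sigma)$. By (11), $\tilde S^\epsilon(\sigma)-\Phi_\sigma(S^\epsilon(\tau_n))\to0$ in probability.

It remains to identify the joint limit with $\tilde\zeta^\epsilon(\sigma)$. Let $a,b\in\mathbb R$ and $h(\zeta)=e^{\mathrm ib\zeta}-e^{-b^2/2}$, and let $F$ be measurable with $|F|\le1$. Integrating out $\sigma$ and then integrating by parts,
$$\begin{aligned}
\big|\mathbb E\big[F(Z_n^\epsilon)e^{\mathrm ia\sigma}h(\tilde\zeta^\epsilon(\sigma))\big]\big|
&\le\mathbb E\Big|\int_0^\infty\rho e^{(\mathrm ia-\rho)s}h(\tilde\zeta^\epsilon(s))\,\mathrm ds\Big|\\
&\le\rho|\rho-\mathrm ia|\int_0^\infty e^{-\rho t}\,\mathbb E\Big|\int_0^th(\tilde\zeta^\epsilon(s))\,\mathrm ds\Big|\,\mathrm dt .
\end{aligned}$$
This tends to zero by Lemma 5.1 and dominated convergence. By characteristic functions, $\tilde\zeta^\epsilon(\sigma)$ is therefore asymptotically standard normal and independent of $(Z_n^\epsilon,\sigma,G)$. The continuity of $\Phi$ and $\Psi$ in (12) completes the induction.

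Finally, consider the path equal to $\Phi_{t-\tau_n}(S^\epsilon(\tau_n))$ on each $[\tau_n,\tau_{n+1})$. It is a Skorokhod-continuous function of the sequence $(\tau_n,S^\epsilon(\tau_n))_{n\ge0}$ whenever the times increase strictly to infinity, as a piecewise linear time change shows. So it converges in law to $\bar S$. By (11), applied between successive refreshments, its uniform distance from $S^\epsilon$ on $[0,T]$ tends to zero in probability. ∎

## 6. Discussion

The simplification comes from asking less of the fast process. For the Zig-Zag sampler, inequality (6) does the work of the reachability analysis, and it displays Assumption 3.1 as the positivity of a square. Square integrability of $\chi$ is then enough: stochastic calculus is applied only to smooth approximations, and the bounded velocity reduces uniform estimates to a grid. For the BPS, the angular position of the fast component never affects the slow variables, so its ergodicity is not needed. Neither proof requires a separate tightness argument.

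Proposition 4.1 uses only that $B$ has full row rank and that $\kappa>0$. Both hold for every invertible square matrix $B$. It therefore also solves the Poisson equation in $L^2$ for the Zig-Zag sampler without refreshment, for any non-degenerate Gaussian target.

The method relies on a stationary start, as do the original statements. It does not give the auxiliary result of BKR that the fast process is exponentially ergodic, and it leaves open the diagonally aligned case, where $\kappa=0$.
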